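\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newcommand{\qed}{\hspace*{\fill}$\Box$\par}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{When Is There Only One Stable Way to Share Storage?
A Two-Thirds Power Law for Correlated Gaussian Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consumers who share electricity storage can divide its cost by a
closed-form rule that lies in the core of their cooperative game. We
determine when the core contains anything else. The game has $n$
consumers and is evaluated on a record of $d$ days. The consumers either
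pool existing storage or size a joint investment on the record. For
Gaussian demands that are independent across days, with equal variances
and a fixed positive correlation between consumers, the answer changes
when $n$ is of order $d^{2/3}$. Well above this size the core is, with
high probability, exactly one point. Well below it the core has full
dimension. (For existing storage, the latter statement assumes equal
reserve margins and a pooled capacity at a fixed quantile of demand.)
For independent consumers the threshold is of order $d$. With a factor
$(\ln d)^{1/3}$ more consumers, uniqueness persists for general base
demands that differ boundedly between consumers, have a nondegenerate
common fluctuation, and carry independent Gaussian noise. The uniqueness
results follow from an exact core equivalence theorem for linear
programming games with Gaussian-perturbed endowments, whose bound has no
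explicit dependence on the number of commodities. Thresholds are
determined up to constant factors.
\end{abstract}

\begin{IEEEkeywords}
Storage Sharing, Cooperative Game Theory, Core Equivalence, Nucleolus,
Discrepancy
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation}

Households that pool their batteries, or buy one together, lower their
total electricity bill. They must then agree on how to divide it. The
usual requirement is that the division lie in the core, so that no group
would pay less on its own. Chakraborty, Baeyens, Poolla, Khargonekar and
Varaiya \cite{chakraborty} gave closed-form core allocations for both
kinds of sharing. They proposed them as inexpensive alternatives to the
nucleolus, whose linear programs have exponentially many constraints.

It is natural to ask what a community gives up by using these formulas.
If the core is large, they are one choice among many, and a search for a
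fairer stable rule may be worthwhile. If the core is a single point,
some group will reject every other division.

In applications the game is evaluated on a finite record. Bills are
settled over $d$ days, and an unknown demand distribution is replaced by
the empirical one. Peak energy on each day is then a separate commodity,
and a community may well have fewer members than commodities. Classical
core convergence theorems, which fix the commodities and add traders, do
not describe this regime. We show that the core can collapse to a point
while the number of consumers is still a vanishing fraction of the
number of days.

\subsection{Literature Review}

The joint investment game of \cite{chakraborty} is a newsvendor game.
Nonemptiness of its core was studied in \cite{hartman,muller}, and core
allocations were obtained from dual prices in
\cite{montrucchio,chenzhang}. In \cite{montrucchio}, conditions were
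given under which the core of a nonatomic newsvendor game is a
singleton. For communities with storage, the nucleolus was proposed in
\cite{han2019} and approximated by clustering in \cite{han2021}. In
\cite{eriksen}, six allocation rules were compared for a closely related
imbalance netting game. With 19 consumers and a year of hourly data,
several different rules were found to be stable.

That the core shrinks to the competitive allocations under replication
was proved in \cite{debreu}, and an approximate version for finite
economies appears in \cite{anderson78}. For linear production games,
Owen \cite{owen} showed that finitely many replications give exact
equivalence when the dual solution is unique. Finite convergence was
characterized in \cite{samet}. The role of having many more agents than
commodities is examined, for infinite economies, in \cite{tourky}. We
are not aware of earlier work that locates the onset of exact
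equivalence for random, unreplicated consumers who are outnumbered by
the commodities.

Our proofs use discrepancy theory. The second moment method was applied
to signed sums of Gaussian vectors in \cite{turner}. Bansal, Jiang,
Meka, Singla and Sinha \cite{smoothed} treated arbitrary vectors with
Gaussian perturbations. They weighted the signs by the Gram--Schmidt
walk \cite{gsw}, run on vectors augmented by the identity matrix, and we
borrow this device. Approximation of targets by random subset sums was
studied in \cite{lueker,becchetti}. These works construct signed sums
close to a given point. To determine a core exactly, we need enough such
sums for their sign vectors to span $\R^n$.

\subsection{Contributions and Paper Organization}

We first prove a core equivalence theorem for linear programming games
whose endowments carry independent Gaussian noise. The number of players
it requires is governed by the Gaussian measure of the set of aggregate
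changes that leave the shadow price unchanged, together with a measure
of heterogeneity. The number of commodities does not enter separately.

We then apply it to the two storage games of \cite{chakraborty}. In a
stationary Gaussian model with equal variances and correlations, we
prove bounds of matching order on the community size at which the core
becomes a point. This size is of order $d^{2/3}$ for any fixed positive
correlation, and of order $d$ for zero correlation. Up to a logarithmic
factor, the uniqueness half extends to boundedly heterogeneous base
demands and to any fixed linear model of daily storage operation, as
long as the data carry Gaussian noise.

Section~\ref{sec:prob} sets up the games and the demand model, and
Section~\ref{sec:back} recalls the notions we need from game theory. The
theorems are stated in Section~\ref{sec:main} and interpreted in
Section~\ref{sec:cons}. Section~\ref{sec:case} illustrates the scales
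involved, and Section~\ref{sec:concl} concludes. Proofs are in the
appendix.

\section{Problem Formulation}
\label{sec:prob}

\subsection{System Model}

Let $\cN=\{1,\dots,n\}$ be the set of consumers and let
$t\in\{1,\dots,d\}$ index days, with $n,d\ge2$. Consumer $i$ has peak
consumption $x_i(t)$. A subscript $\cS\subseteq\cN$ denotes a sum over
$\cS$. The peak and off-peak prices are $\pi_h>\pi_\ell$, and
$\pi_\delta=\pi_h-\pi_\ell$. Storage is charged off peak and discharged
on peak. As in \cite{chakraborty}, there are two scenarios. In
Scenario~I, consumer $i$ owns capacity $C_i$ with daily unit cost
$\pi_i$. In Scenario~II, a coalition buys capacity at daily unit cost
$\pi_s\in(0,\pi_\delta)$. We write $\gamma=1-\pi_s/\pi_\delta$.

\subsection{Cost of Storage}

In Scenario~I, the average realized cost of a coalition is
\begin{align}
u(\cS)=\sum_{i\in\cS}\pi_iC_i+\frac1d\sum_t
\big[\pi_\ell x_\cS(t)+\pi_\delta(x_\cS(t)-C_\cS)^+\big].
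\end{align}
Averaging Allocation~1 of \cite{chakraborty} over the record gives
\begin{align}
\xi_i=\pi_iC_i+\frac1d\sum_t
\big[\pi_\ell x_i(t)+\pi_\delta p^*(t)(x_i(t)-C_i)\big],
\end{align}
where $p^*(t)=1$ if $x_\cN(t)\ge C_\cN$ and $p^*(t)=0$ otherwise.

In Scenario~II, the optimal cost under the empirical distribution of the
record is
\begin{align}
v(\cS)=\min_{C\in\R}\ \pi_sC+\frac1d\sum_t
\big[\pi_\ell x_\cS(t)+\pi_\delta(x_\cS(t)-C)^+\big].
\label{eq:v}
\end{align}
Put $h=(1-\gamma)d$ and rank the days by decreasing $x_\cN(t)$. In this
scenario, let $p^*(t)$ equal $1$ on the first $\lceil h\rceil-1$ days,
$h+1-\lceil h\rceil$ on the next day, and $0$ on the others. The
empirical form of Allocation~2 of \cite{chakraborty} is
\begin{align}
\zeta_i=\frac1d\sum_t\big(\pi_\ell+\pi_\delta p^*(t)\big)x_i(t).
\end{align}
We use these formulas for all real consumptions. When consumptions are
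nonnegative, the minimum in (\ref{eq:v}) is attained at some $C\ge0$.

\subsection{Demand Model}

Our general assumptions are the following.
\begin{itemize}
\item[A1.] $x_i(t)=\mu_i(t)+\sigma g_i(t)$, where $\sigma>0$ and the
$g_i(t)$ are independent standard Gaussians. The array of base demands
$\mu_i(t)$ is independent of $g$, and may be random with any dependence.
\item[A2.] Given the aggregate consumptions of all other days,
$x_\cN(t)$ has a density bounded by $1/s$.
\item[A3.] $|(\mu_i(t)-C_i)-(\mu_j(t)-C_j)|\le\Delta\sigma$ for all
$i,j,t$. In Scenario~II the $C_i$ are arbitrary constants, which may be
chosen to make $\Delta$ small.
\end{itemize}
Under A1, assumption A2 always holds with $s=\sigma\sqrt n$. A common
influence such as weather gives more. If the average base demand on each
day has conditional density at most $1/s_0$, given its values on the
other days, then A2 holds with $s=s_0n$.

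\begin{definition}[Stationary Gaussian Model]
Let $\lambda\ge0$, let the $g_0(t)$ be further independent standard
Gaussians, and let $q$ be the $\gamma$-quantile of the standard
Gaussian. For arbitrary means $\mu_i^0$, set
\begin{align*}
x_i(t)&=\mu_i^0+\sigma\sqrt\lambda\,g_0(t)+\sigma g_i(t),\\
s&=\sigma\sqrt{n+\lambda n^2},\qquad C_i=\mu_i^0+qs/n .
\end{align*}
\end{definition}

In this model two consumers have correlation $\lambda/(1+\lambda)$, the
pooled capacity is the $\gamma$-quantile of aggregate demand, and A1--A3
hold with $\Delta=0$. The means play no role in the results and may be
large enough to make negative consumption improbable.

Our results are expressed through the index
\begin{align}
\chi:=\frac{\sigma d}{s\sqrt n},
\end{align}
which equals $d/(n\sqrt{1+\lambda n})$ in the stationary Gaussian model.

\section{Background: Cores and Shadow Prices}
\label{sec:back}

\begin{definition}[The Core]
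The core of a cost game $(\cN,v)$ is the set of $y\in\R^n$ with
$y_\cN=v(\cN)$ and $y_\cS\le v(\cS)$ for all $\cS\subseteq\cN$.
\end{definition}

A nonempty core contains the least core and the nucleolus
\cite{schmeidler}.

\begin{definition}[Linear Programming Game]
Let $P\subset\R^m$ be finite and put $V(x)=\max_{p\in P}p\cdot x$. Given
endowments $z_1,\dots,z_n\in\R^m$, the associated game assigns the cost
$V(z_\cS)$ to $\cS$.
\end{definition}

By duality, $V$ is the value of a linear program as a function of its
right-hand side.

\begin{definition}[Shadow Price Allocation]
Let $p^*\in P$ attain the maximum at $z_\cN$. The shadow price
allocation is $\varphi_i=p^*\cdot z_i$. A coalition is \emph{tight} if
$\varphi_\cS=V(z_\cS)$.
\end{definition}

Since $p^*\cdot z_\cS\le V(z_\cS)$, the allocation $\varphi$ is in the
core \cite{owen}.

Both storage games have this form. Put $z_i(t)=(x_i(t)-C_i)/\sigma$. Up
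to additive games, $u(\cS)$ and $v(\cS)$ equal
$(\pi_\delta\sigma/d)V(z_\cS)$. For $u$ we take $P=\{0,1\}^d$. For $v$
we take the vertices of $\{p\in[0,1]^d:\sum_tp(t)=h\}$, by duality in
(\ref{eq:v}). Additive games only translate the core, and $\varphi$
corresponds to $\xi$ and $\zeta$, respectively.

\section{Main Results}
\label{sec:main}

\subsection{Exact Core Equivalence in Finite Games}

Consider a linear programming game with $z_i=\mu_i+g_i$. Here the
$\mu_i\in\R^m$ are fixed, with average $\bar\mu$, and the $g_i$ are
independent with the standard Gaussian law $\Gamma$ on $\R^m$. Any
common nonsingular noise covariance reduces to this case by a change of
coordinates.

Condition on $z_\cN$. Suppose that $\ell_1,\dots,\ell_T\in\R^m$ satisfy
$\ell_j\cdot z_\cN>0$ for all $j$, and that
\begin{align}
V(x)=p^*\cdot x\quad\text{whenever }\ell_j\cdot x\ge0\text{ for all }j.
\label{eq:cone}
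\end{align}
If $|P|\ge2$ and the maximizer $p^*$ is unique, the vectors $p^*-p$ with
$p\ne p^*$ will do. Define the seminorm and the convex set
\begin{align}
\|x\|=\max_j\frac{|\ell_j\cdot x|}{\ell_j\cdot z_\cN},\qquad
B=\Big\{x:\|x\|\le\frac{c_0}{\sqrt n}\Big\},
\end{align}
where $c_0=10^{-3}$. A change in the aggregate of seminorm at most one
leaves $p^*$ optimal. With $\dist$ denoting Euclidean distance, put
\begin{align}
I=-\ln\Gamma(B),\quad
D=\max_i\dist^2\Big(\mu_i-\bar\mu,\frac{B}{\sqrt{\ln 3T}}\Big).
\end{align}
The quantity $I$ measures how easily noise upsets the price. The
quantity $D$ measures heterogeneity in the directions that can upset it.

\begin{theorem}\label{th:general}
There is an absolute constant $K$ such that, in the Gaussian-perturbed
linear programming game above,
\begin{align*}
\Prob\big(\text{core}\ne\{\varphi\}\mid z_\cN\big)
\le K\,\frac{I+D+\ln n}{n}.
\end{align*}
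\end{theorem}
\paragraph*{Proof} See appendix.

The proof looks for splits of $\cN$ into two tight coalitions. Each such
split imposes a linear equation on the core. We construct a chain of
splits whose equations, taken together, determine the payment of any
chosen consumer.

\subsection{Scenarios I and II: Large Communities}

\begin{theorem}\label{th:large}
Assume A1--A3. There is an absolute constant $K$ such that each of the
events ``the core of $u$ is $\{\xi\}$'' and ``the core of $v$ is
$\{\zeta\}$'' fails with probability at most
\begin{align*}
K\Big[\chi\big(1+\Delta^3\sqrt{\ln 3d}\big)+\frac{\ln n}{n}\Big].
\end{align*}
\end{theorem}
\paragraph*{Proof} See appendix.

The role of $\chi$ can be understood as follows. The demands of two
halves of the community differ by about $\sigma\sqrt n$. This matters
only on days when total demand is that close to capacity, and there are
about $d\sigma\sqrt n/s=n\chi$ such days. Each of them places one
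condition on a split, and there are $2^{n-1}$ splits to choose from.

\subsection{Scenarios I and II: Small Communities}

The next theorem shows that $\chi$ is the correct index.

\begin{theorem}\label{th:small}
Consider either scenario in the stationary Gaussian model. There are
$c_\gamma,K_\gamma>0$, depending only on $\gamma$, with the following
properties.

(a) If $\chi\ge K_\gamma$, then with probability at least
$1-e^{-c_\gamma\chi\sqrt n}$ the core contains $\xi+w$ (respectively
$\zeta+w$) for every $w$ such that
\begin{align*}
w_\cN=0,\qquad \max_i|w_i|\le c_\gamma\pi_\delta\sigma^2/s .
\end{align*}
In particular, the core then has dimension $n-1$.

(b) If $d\ge K_\gamma$, the probability that some coalition
$\cN\setminus\{i\}$ is tight is at most $4ne^{-c_\gamma\chi\sqrt n}$.
\end{theorem}
\paragraph*{Proof} See appendix.

Substituting the value of $\chi$ in Theorems~\ref{th:large} and
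\ref{th:small} gives the threshold.

\begin{corollary}\label{cor:threshold}
Fix $\gamma$, let $d\to\infty$, and consider either scenario.

(a) In the stationary Gaussian model with fixed $\lambda>0$,
\begin{align*}
\Prob(\text{the core is a point})\to
\begin{cases}
1&\text{if }n/d^{2/3}\to\infty,\\
0&\text{if }n/d^{2/3}\to0.
\end{cases}
\end{align*}
For $\lambda=0$ the same holds with $d$ in place of $d^{2/3}$.

(b) Under A1--A3 with $s=s_0n$ and fixed $\sigma,s_0,\Delta$, this
probability tends to one if $n/(d^2\ln d)^{1/3}\to\infty$.
\end{corollary}

\subsection{General Storage Technologies}

Uniqueness does not depend on ideal batteries or on a two-level tariff.
Let $x_i(t)\in\R^{m_1}$ be a load profile over $m_1$ periods of day $t$,
and let $C_i\in\R^{m_2}$ list holdings of $m_2$ storage technologies.
Suppose that the daily operating cost is $V_0(x(t),C)$, where $V_0$ is a
maximum of finitely many linear functions. This covers linear dispatch
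models with power limits, conversion losses and multi-level tariffs,
without carryover between days. The cost of $\cS$ is
$d^{-1}\sum_tV_0(x_\cS(t),C_\cS)$.

\begin{theorem}\label{th:tech}
Suppose that every load and holding coordinate is a base value plus
independent Gaussian noise of variance $\sigma^2$, as in A1. Suppose
that the base values of any two consumers differ by at most
$\Delta\sigma$ in each coordinate. Suppose also that each load
coordinate of the aggregate has conditional density at most $1/s$, given
all other coordinates of the aggregate. Then the shadow price allocation
is the only core allocation, except with probability at most
\begin{align*}
K(V_0)\Big[\chi\big(1+\Delta^3\sqrt{\ln 3d}\big)
+\frac{\Delta^2+\ln(nd)}{n}\Big],
\end{align*}
where $K(V_0)$ depends only on the daily model.
\end{theorem}
\paragraph*{Proof} See appendix.

\section{Consequences for Cost Sharing}
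\label{sec:cons}

\subsection{Choice of an Allocation Rule}

When the core is a point, the closed forms of \cite{chakraborty} are
exactly the nucleolus and the least core. Any rule that returns a
different allocation is blocked by some coalition. Moreover, no
allocation gives every proper coalition a strict gain, because small
transfers from such an allocation would remain in the core.

\subsection{Coalitions That Enforce Uniqueness}

The elementary route to uniqueness is to check that every
$\cN\setminus\{i\}$ is tight, so that marginal costs add up to the total
cost. This test misses the threshold by a power of $d$. Take the
stationary Gaussian model with fixed $\lambda>0$ and
\begin{align*}
d^{2/3}\ll n\ll d/\ln d .
\end{align*}
With probability tending to one the core is a point, yet by
Theorem~\ref{th:small}(b) \emph{every} consumer pays strictly more than
its marginal cost. For $\lambda=0$ the same happens when
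$d\ll n\ll(d/\ln d)^2$.

\subsection{Comparison with a Known Distribution}

Suppose that Scenario~II is evaluated under the true stationary Gaussian
law. Let $\phi$ be the standard Gaussian density. Up to an additive
game, the cost of $\cS$ is then
$\pi_\delta\phi(q)\sigma(|\cS|+\lambda|\cS|^2)^{1/2}$. The cost per
member strictly decreases with $|\cS|$, so this core has dimension $n-1$
for every $n$. The collapse is therefore a property of games on finite
records. In Scenario~I that is the game of actual bills. In Scenario~II
it means that a record with $\chi\ll1$ hides all the freedom present in
the underlying game.

In the true game, the constraint for $\cN\setminus\{i\}$ limits the
discount of consumer $i$, relative to the closed form, to at most
$\pi_\delta\phi(q)\sigma^2/(2s)$. Theorem~\ref{th:small}(a) shows that a
constant fraction of this amount is already available once
$\chi\ge K_\gamma$.

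\section{Case Study}
\label{sec:case}

The ten pairwise correlations reported for five households in
\cite{chakraborty} average $0.26$, which corresponds to
$\lambda\approx0.35$. One year contains about $d=250$ working days.
Table~\ref{tab:chi} evaluates the two indices that appear in
Theorems~\ref{th:large} and \ref{th:small}. The index $\chi$ falls to
one at between fifty and sixty consumers. The index $\chi\sqrt n$ of the
marginal cost test does so only at several hundred. Our constants are
not optimized, so these values indicate scales and do not certify
uniqueness for a particular community.

\begin{table}[h]
\caption{Indices for $\lambda=0.35$ and $d=250$}
\label{tab:chi}
\centering
\begin{tabular}{cccccc}
\hline
$n$ & 5 & 20 & 50 & 100 & 500\\
\hline
$\chi$ & 30.2 & 4.42 & 1.16 & 0.417 & 0.038\\
$\chi\sqrt n$ & 67.4 & 19.8 & 8.22 & 4.17 & 0.84\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
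\label{sec:concl}

We asked when a storage community has more than one stable way to divide
the cost of a $d$-day record. In the stationary Gaussian model with a
fixed positive correlation, the choice disappears at a size of order
$d^{2/3}$. Beyond that size, with high probability, only shadow pricing
is stable. The underlying theorem applies to every linear programming
game with Gaussian-perturbed endowments, and shows that exact core
equivalence can hold with far fewer traders than commodities. We have
not determined the constant in the threshold, whether the logarithm in
Corollary~\ref{cor:threshold}(b) is needed, or what happens when the
noise has no Gaussian component.

\appendix[Proofs]

\subsection{Preliminary Lemmas}

We write $|\cdot|$ for the Euclidean norm. Unless stated otherwise,
$X\lesssim Y$ means $X\le KY$ for an absolute constant $K$, and $c$ is a
small positive absolute constant that may change from line to line.

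A random vector $X$ has \emph{proxy} $b$ if
$\E e^{\theta\cdot X}\le e^{b|\theta|^2/2}$ for all $\theta$. For a
scalar this implies $\E X^2\le b$, $\E X^4\lesssim b^2$,
$\Prob(|X|>r)\le2e^{-r^2/2b}$, and
\begin{align}
\E e^{\beta X^2}\le(1-2\beta b)^{-1/2},\qquad 0\le2\beta b<1.
\label{eq:square}
\end{align}

We use four known facts. In the first three, $A$ is closed, convex and
symmetric about the origin; see \cite{bogachev}.
\begin{itemize}
\item[F1.] (Anderson's inequality.) For a centered Gaussian vector $X$
and any $x$, $\Prob(X+x\in A)\le\Prob(X\in A)$.
\item[F2.] (Log-concavity.) The map $r\mapsto\ln\Gamma(rA)$ is concave
on $r>0$.
\item[F3.] (Isoperimetry.) If $\Gamma(A)\ge e^{-I}$ and $X\sim\Gamma$,
then $\Prob(\dist(X,A)>\sqrt{2I}+r)\le e^{-r^2/2}$ for $r\ge0$.
\item[F4.] (Gram--Schmidt walk \cite{gsw}.) For vectors $v_1,\dots,v_k$
with $|v_j|\le1$, there is a random $\eta\in\{\pm1\}^k$ such that
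$\sum_j\eta_jv_j$ has proxy $40$.
\end{itemize}

We work in the setting of Theorem~\ref{th:general} and put
$\Lambda=I+D+\ln n$. We may assume $\Lambda\le cn$, since otherwise the
theorem holds by enlarging $K$. In particular, $n$ is large. Let
\begin{align*}
k=\lfloor n/10\rfloor,\qquad A=\{x:\sqrt{2k}\,\|x\|\le1/16\}.
\end{align*}
Then $A/2\supseteq B$, so $\Gamma(A/2)\ge e^{-\Lambda}$. For
$a\in\R^m$, define
\begin{align*}
f_a(x)=\Gamma(A)^{-1}\,\mathbf 1_A(x+a)\,e^{-a\cdot x-|a|^2/2}.
\end{align*}
This function has mean one under $\Gamma$, and $f_{-a}(-x)=f_a(x)$.

\begin{lemma}\label{lem:pair}
Let $Z,Z'\sim\Gamma$ be jointly Gaussian, with cross-covariance $\rho$
times the identity. For all $a,a',x,x'\in\R^m$,
\begin{gather}
\E f_a(Z)f_{a'}(Z')=e^{\rho a\cdot a'}\,
\frac{\Prob(Z-\rho a'\in A,\,Z'-\rho a\in A)}{\Gamma(A)^2},
\label{eq:cross}\\
\Prob(Z+x\in A,\,Z'+x'\in A)\le\Gamma(A)^2e^{2\Lambda\rho^2}.
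\label{eq:joint}
\end{gather}
\end{lemma}
\paragraph*{Proof}
The weight $e^{-a\cdot Z-a'\cdot Z'}$ has mean
$e^{|a|^2/2+|a'|^2/2+\rho a\cdot a'}$. Tilting by it moves the mean of
$(Z,Z')$ to $(-a-\rho a',-a'-\rho a)$ and preserves the covariance. This
gives (\ref{eq:cross}).

By F1 applied to $A\times A$, it suffices to prove (\ref{eq:joint}) for
$x=x'=0$. If $\rho^2\ge1/2$, the probability is at most
$\Gamma(A)\le\Gamma(A)^2e^\Lambda$, which is enough. Otherwise put
$r=(1-\rho^2)^{-1/2}\le1+\rho^2$. Conditioning on $Z$ and using F1
bounds the probability by $\Gamma(A)\Gamma(rA)$. By F2,
\begin{align*}
\ln\frac{\Gamma(rA)}{\Gamma(A)}
\le2(r-1)\ln\frac{\Gamma(A)}{\Gamma(A/2)}\le2\rho^2\Lambda .
\end{align*}
\qed

The next lemma uses the augmentation device of \cite{smoothed}.

\begin{lemma}\label{lem:design}
For $j\le k$, let $|a_j|\le2\sqrt\Lambda$ and
$\|b_j\|\le2c_0/\sqrt{n\ln3T}$. Put
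$a(\eta)=\sum_j\eta_ja_j/\sqrt{2k}$. There is a law $\nu$ on
$\{\pm1\}^k$, invariant under $\eta\mapsto-\eta$, under which $\eta$ has
proxy $160$ and $a(\eta)$ has proxy $320\Lambda/k$. On its support,
\begin{align}
|a(\eta)|^2\le640\Lambda,\qquad
\Big\|\sum_j\eta_jb_j\Big\|\le\frac1{16}.
\label{eq:support}
\end{align}
\end{lemma}
\paragraph*{Proof}
Apply F4 to $v_j=(e_j,a_j/(2\sqrt\Lambda))/\sqrt2$, where $e_j$ is the
$j$th unit vector of $\R^k$. Multiply the result by an independent fair
sign. Then $\eta$ has proxy $80$ and $a(\eta)$ has proxy
$160\Lambda/k$. Also,
$\E|a(\eta)|^2\le80\sum_j|a_j|^2/(2k)\le160\Lambda$. Hence the first
condition in (\ref{eq:support}) fails with probability at most $1/4$.

Each of the $T$ linear forms defining the seminorm, evaluated at
$\sum_j\eta_jb_j$, has proxy $320c_0^2/\ln3T$. So the second condition
fails with probability at most $2T(3T)^{-2}<1/4$.

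Let $\nu$ be the law conditioned on (\ref{eq:support}), which is a
symmetric event of probability at least $1/2$. For any linear form $X$
in $\eta$,
\begin{align*}
\E_\nu e^X=\E_\nu\cosh X\le1+2(\E\cosh X-1)\le(\E\cosh X)^2 .
\end{align*}
Thus conditioning at most doubles the proxies. \qed

With these data, let $G_1,\dots,G_k\sim\Gamma$ be independent, and
define
\begin{align*}
Z(\eta)=\frac1{\sqrt k}\sum_j\eta_jG_j,\quad
W(y)=\sum_\eta\nu(\eta)f_{a(\eta)-y}(Z(\eta)).
\end{align*}
If $W(y)>0$, then $Z(\eta)+a(\eta)-y\in A$ for some $\eta$ in the
support of $\nu$. The second estimate below is strong enough for a union
bound over all consumers.

\begin{lemma}\label{lem:moment}
We have $\E(W(0)-1)^2\lesssim\Lambda/k$. For $|y|\le1$,
\begin{align}
\E(W(y)-W(0))^2\lesssim|y|^4/k+e^{-ck}.
\label{eq:increment}
\end{align}
\end{lemma}
\paragraph*{Proof}
Draw $\eta,\eta'$ independently from $\nu$. Put
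$\rho=\eta\cdot\eta'/k$, $a=a(\eta)$ and $a'=a(\eta')$. Given the signs,
Lemma~\ref{lem:pair} applies to $Z=Z(\eta)$ and $Z'=Z(\eta')$.
Conditioning on $\eta'$ in Lemma~\ref{lem:design} shows that $\rho$ has
proxy $O(1/k)$ and that $a\cdot a'$ has proxy $O(\Lambda^2/k)$. Moreover,
\begin{align*}
2\Lambda\rho^2+|\rho\,a\cdot a'|
\le Y_0:=3\Lambda\rho^2+(a\cdot a')^2/\Lambda .
\end{align*}
By Cauchy--Schwarz and (\ref{eq:square}),
$\E e^{4Y_0}\le1+O(\Lambda/k)$. Since $\E W(0)=1$ and
$\E W(0)^2\le\E e^{Y_0}$, the first claim follows.

For the second, write $y=|y|\hat y$ with $|\hat y|=1$. The symmetry of
$\nu$ and of $f$ gives $W(-y)=W(y)$. Therefore
\begin{align*}
W(y)-W(0)=\tfrac12\big(W(y)+W(-y)-2W(0)\big).
\end{align*}
For fixed signs, let
$\psi(t,t')=\E f_{a+t\hat y}(Z)f_{a'+t'\hat y}(Z')$. Let $\delta$ and
$\delta'$ be the central second differences at zero, with step $|y|$, in
$t$ and $t'$. The left side of (\ref{eq:increment}) is the mean of
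$\delta\delta'\psi/4$ over the signs. Put
$Y=Y_0+|\hat y\cdot a|+|\hat y\cdot a'|$. H\"older's inequality and
Lemma~\ref{lem:design} give $\E e^{2Y}\lesssim1$.

If $|\rho|>1/2$, Lemma~\ref{lem:pair} gives $0\le\psi\le e^{1+Y}$ on
$[-1,1]^2$, so $|\delta\delta'\psi|\lesssim e^Y$. If $\rho=0$, then
$\psi=1$ and $\delta\delta'\psi=0$.

Suppose that $0<|\rho|\le1/2$, and let $\phi_\rho$ be the density of
$(Z,Z')$. In the formula (\ref{eq:cross}) for $\psi$, the probability is
\begin{align*}
\int_{A\times A}\phi_\rho(x+\theta)\,dx,\qquad
\theta=\rho\,(a'+t'\hat y,\ a+t\hat y).
\end{align*}
The inverse covariance of $(Z,Z')$ has norm at most $2$. Hence, for
complex $\theta$,
\begin{align*}
|\phi_\rho(x+\theta)|\le
\phi_\rho(x+\operatorname{Re}\theta)\,e^{|\operatorname{Im}\theta|^2}.
\end{align*}
So $\psi$ extends to an entire function of $(t,t')$. When
$|t|,|t'|\le|\rho|^{-1/2}$, we have $|\operatorname{Im}\theta|^2\le1$
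and $|\rho t|,|\rho t'|,|\rho tt'|\le1$. Then (\ref{eq:joint}) gives
$|\psi|\le e^{2+Y}$. By Cauchy's estimates, the coefficient of
$t^jt'^{\,l}$ in $\psi$ has modulus at most $e^{2+Y}|\rho|^{(j+l)/2}$.
Only even $j,l\ge2$ contribute to $\delta\delta'\psi$, so
\begin{align*}
\tfrac14|\delta\delta'\psi|
\le e^{2+Y}\Big(\frac{|y|^2|\rho|}{1-|y|^2|\rho|}\Big)^2
\lesssim|y|^4\rho^2e^Y .
\end{align*}
Average over the signs and apply Cauchy--Schwarz. Since
$\E\rho^4\lesssim k^{-2}$ and $\Prob(|\rho|>1/2)\le2e^{-ck}$, we obtain
(\ref{eq:increment}). \qed

\subsection{Proof of Theorem~\ref{th:general}}

All probabilities are conditional on $z_\cN$.

\emph{Step 1: Splits give equations.}
Call $\varepsilon\in\{\pm1\}^n$ \emph{admissible} if
$\|\sum_i\varepsilon_iz_i\|\le1$. Its two sign classes have endowments
$(z_\cN\pm\sum_i\varepsilon_iz_i)/2$, so both are tight by
(\ref{eq:cone}). Let $\varphi+w$ be in the core. The sum of $w$ over
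each class is nonpositive, and $w_\cN=0$. Hence
\begin{align}
w\cdot\varepsilon=0\quad\text{for every admissible }\varepsilon .
\label{eq:orth}
\end{align}

\emph{Step 2: Decomposing the endowments.}
Write $\mu_i-\bar\mu=\mu_i'+\mu_i''$ with $|\mu_i'|\le\sqrt D$ and
$\mu_i''\in B/\sqrt{\ln3T}$. If $\bar g$ is the average of the $g_i$,
\begin{align*}
z_i=z_\cN/n+\mu_i'+\mu_i''+(g_i-\bar g).
\end{align*}
The last term is independent of $z_\cN$ and is distributed as
$\sqrt{1-1/n}$ times a standard Gaussian. By F3, except with probability
$n^{-2}$, it is within $\sqrt{2I}+2\sqrt{\ln n}$ of its nearest point in
$B$. Let $\alpha_i$ be $\mu_i'$ plus its displacement from that point,
and let $\beta_i=z_i-\alpha_i$. With probability at least $1-1/n$, for
all $i$,
\begin{align}
|\alpha_i|\le3\sqrt\Lambda,\qquad
\|\beta_i\|\le\frac1n+\frac{2c_0}{\sqrt n}\le\frac1{100}.
\label{eq:decomp}
\end{align}
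If the first bound fails for some $i$, redefine that $\alpha_i$ as zero
and count the outcome as a failure. Each $\alpha_i$ is then a function
of $z_i$ alone, and $|\alpha_i|\le3\sqrt\Lambda$ always.

\emph{Step 3: Five blocks.}
Partition $\cN$ into five blocks of $k$ pairs each and a remainder $R$
with $|R|\le9$. Say that a block \emph{reaches} $x$ if some signed sum
of all its endowments is within $1/8$ of $x$ in the seminorm.

The difference of the endowments in the $j$th pair of a block is
$a_j+b_j+\sqrt2\,G_j$. Here $a_j$ and $b_j$ are the differences of the
$\mu_i'$ and of the $\mu_i''$, so Lemma~\ref{lem:design} applies.
Gaussian pair differences are independent of pair sums. Thus, given
$z_\cN$, the $G_j$ are independent standard Gaussians, and they are
independent of all endowments outside the block. Giving the $j$th pair
the signs $(\eta_j,-\eta_j)$ produces the sum
\begin{align*}
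\sqrt{2k}\,\big(Z(\eta)+a(\eta)\big)+\sum_j\eta_jb_j .
\end{align*}
By (\ref{eq:support}), the block reaches $x$ whenever
$W(x/\sqrt{2k})>0$.

By Lemma~\ref{lem:moment}, all five blocks have $W(0)>1/2$ except with
probability $O(\Lambda/n)$. Now fix a consumer $i$, a block not
containing $i$, and one of the two segments
\begin{align*}
x(\tau)=\tau\alpha_i\quad\text{or}\quad
x(\tau)=\alpha_R+\tau\alpha_i,\qquad|\tau|\le4 .
\end{align*}
The segment is independent of the $G_j$ of the block, and
$|x(\tau)|\le39\sqrt\Lambda\le\sqrt{2k}$. Consider the set of
$\tau\in[-4,4]$ with $|W(x(\tau)/\sqrt{2k})-W(0)|\ge1/2$. By
(\ref{eq:increment}), its expected Lebesgue measure is
$O(\Lambda^2/n^3+e^{-cn})$. Apply Markov's inequality and a union bound
over the at most $10n$ choices. Except with probability $O(\Lambda/n)$,
the following all hold:
\begin{itemize}
\item the bounds (\ref{eq:decomp});
\item every block reaches $0$;
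\item for each choice above, the block reaches $x(\tau)$ for all
$\tau\in[-4,4]$ outside a set of measure less than $1$.
\end{itemize}
The rest of the proof is deterministic on this event.

\emph{Step 4: A chain of splits.}
Fix $i$. Let $H_0$ be the block containing $i$, or any block if
$i\in R$. Let $H_1,\dots,H_4$ be the other blocks. For every
$\tau\in[-2,2]$ there is $\tau_1\in[-2,2]$ such that $H_1$ reaches
$\alpha_R+\tau_1\alpha_i$ and $H_2$ reaches $(\tau-\tau_1)\alpha_i$.
Indeed, as in Steinhaus's sumset argument, the excluded values of
$\tau_1$ have measure less than $2$. We may therefore choose signs
$\varepsilon^1(\tau)$ on $H_1\cup H_2$ whose signed sum is within $1/4$
of $\alpha_R+\tau\alpha_i$. In the same way, choose
$\varepsilon^2(\tau)$ on $H_3\cup H_4$ with signed sum within $1/4$ of
$\tau\alpha_i$. Finally, let $\varepsilon^0$ consist of signs with which
$H_0$ reaches $0$, together with $+1$ on $R$. Its signed sum is within
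$1/8+9/100$ of $\alpha_R$. Extend all these sign vectors by zero.

The sign vector
$\varepsilon^0-\varepsilon^1(\tau)+\varepsilon^2(\tau')$ has a signed
sum of seminorm at most
\begin{align*}
\tfrac58+\tfrac9{100}+|\tau-\tau'|\,\|\alpha_i\| .
\end{align*}
It is thus admissible when $|\tau-\tau'|\,\|\alpha_i\|\le1/4$. For such
$\tau,\tau'$, subtract the equations (\ref{eq:orth}) for the parameter
pairs $(\tau,\tau')$ and $(\tau',\tau')$. This gives
$w\cdot\varepsilon^1(\tau)=w\cdot\varepsilon^1(\tau')$. Since
$\|\alpha_i\|$ is finite, $w\cdot\varepsilon^1(\tau)$ is constant on
$[-2,2]$.

Now reverse the sign of $i$ in $\varepsilon^0$ and call the result
$\tilde\varepsilon^0$. This adds $\tau_0(\alpha_i+\beta_i)$ to the
signed sum, where $\tau_0=-2\varepsilon_i^0$. The vector
$\tilde\varepsilon^0-\varepsilon^1(\tau_0)+\varepsilon^2(0)$ is
admissible, because its signed sum has seminorm at most $5/8+11/100$.
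The vector $\varepsilon^0-\varepsilon^1(0)+\varepsilon^2(0)$ is also
admissible. Subtracting their equations gives $\tau_0w_i=0$. Since $i$
was arbitrary, $w=0$. \qed

\subsection{Proof of Theorem~\ref{th:large}}

We first bound $I$ and $D$ when $B$ contains a random box.

\begin{lemma}\label{lem:box}
Suppose that $T\le T_0$, that all coordinates of each $\mu_i-\bar\mu$
are at most $\Delta$ in modulus, and that
\begin{align}
\|x\|\le\max_t\frac{|x(t)|}{\sqrt n\,\kappa_t}
\quad\text{for all }x .
\label{eq:box}
\end{align}
If $\Prob(\kappa_t\le b)\le r_tb$ for all $b>0$ and all coordinates $t$,
then
\begin{align*}
\E I&\lesssim\sum_t\ln(1+r_t),\\
\E D&\lesssim\sum_t\Delta^2\min\{1,\Delta r_t\sqrt{\ln3T_0}\}.
\end{align*}
\end{lemma}
\paragraph*{Proof}
The set $B$ contains the box with half-widths $c_0\kappa_t$. For a
scalar standard Gaussian $G$ we have
$-\ln\Prob(|G|\le b)\lesssim\ln(1+b^{-2})$. Also, $\kappa_t$
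stochastically dominates $U/r_t$, where $U$ is uniform on $[0,1]$. Hence
\begin{align*}
\E I\lesssim\sum_t\int_0^1\ln\Big(1+\frac{r_t^2}{c_0^2b^2}\Big)db
\lesssim\sum_t\ln(1+r_t).
\end{align*}
Clipping each coordinate to the scaled box gives
$D\le\Delta^2\sum_t\mathbf 1\{c_0\kappa_t<\Delta\sqrt{\ln3T_0}\}$.
Taking expectations finishes the proof. \qed

Use the endowments $z_i(t)=(x_i(t)-C_i)/\sigma$ of
Section~\ref{sec:back}. We apply Theorem~\ref{th:general} conditionally
on the base demands and then average. By A2, each $z_\cN(t)$ has
conditional density at most $\sigma/s$. Almost surely these aggregates
are nonzero and distinct.

In Scenario~I, take $\ell_t\cdot x=\operatorname{sign}(z_\cN(t))\,x(t)$.
Then (\ref{eq:cone}) holds, and (\ref{eq:box}) holds with
$\kappa_t=|z_\cN(t)|/\sqrt n$. We may take $r_t=2\sigma\sqrt n/s$.

In Scenario~II, let $j=\lceil h\rceil$ and let $t^*$ be the day with the
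$j$th largest aggregate. For $t\ne t^*$, take
\begin{align*}
\ell_t\cdot x=\operatorname{sign}\big(z_\cN(t)-z_\cN(t^*)\big)
\big(x(t)-x(t^*)\big).
\end{align*}
These inequalities keep each day on the same side of $t^*$, so
(\ref{eq:cone}) holds. For each day $t$, let $O_t$ contain the $(j-1)$th
and $j$th largest aggregates among the other days, where these exist.
Put $\kappa_t=\dist(z_\cN(t),O_t)/(2\sqrt n)$. If $t\ne t^*$, then
$z_\cN(t^*)\in O_t$. The set $O_{t^*}$ consists of the neighbors of
$z_\cN(t^*)$ in the ranking. Therefore
\begin{align*}
\sqrt n\,(\kappa_t+\kappa_{t^*})\le|z_\cN(t)-z_\cN(t^*)|,
\end{align*}
which implies (\ref{eq:box}). Since $O_t$ is determined by the other
days, we may take $r_t=8\sigma\sqrt n/s$.

In both scenarios $T\le d$ and $\sum_tr_t\le8n\chi$. By A3 and
Lemma~\ref{lem:box},
$\E(I+D)\lesssim n\chi(1+\Delta^3\sqrt{\ln3d})$.
Theorem~\ref{th:general} now gives the result. \qed

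\subsection{Proof of Theorem~\ref{th:small}}

In this proof, constants may depend on $\gamma$. Since $d\ge\chi$, we
may assume in both parts that $d$ is large. Put
$\omega=\sqrt{1+\lambda n}$. Then $z_\cN(t)=\sqrt n\,\omega(G_t-q)$,
where the $G_t$ are independent standard Gaussians.

Fix a coalition $\cS$ that omits $k$ consumers, where $1\le k<n$. The
variable $z_\cS(t)-(1-k/n)z_\cN(t)$ is a centered Gaussian, independent
of $z_\cN$, with standard deviation $b=\sqrt{k(n-k)/n}$. Hence
\begin{align}
z_\cS(t)=b\Big(\frac{G_t-q}{\theta}+G'_t\Big),\qquad
\theta=\frac1\omega\sqrt{\frac k{n-k}},
\label{eq:regress}
\end{align}
with further independent standard Gaussians $G_t'$. Let
$\vartheta=\sqrt{k/n}/\omega$. Then $\vartheta\le\min\{\theta,1\}$ and
$d\vartheta=\chi\sqrt{kn}$. We claim that the slack
$e(\cS)=V(z_\cS)-p^*\cdot z_\cS$ satisfies
\begin{align}
\Prob\big(e(\cS)<c\,b\,d\vartheta\big)\le4e^{-c\chi\sqrt{kn}} .
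\label{eq:slack}
\end{align}

In Scenario~I, call a day \emph{good} if $0<G_t-q\le\vartheta$ and
$G_t'\le-2$. On such a day $p^*(t)=1$ and $z_\cS(t)\le-b$, so the day
contributes at least $b$ to the slack. No day contributes a negative
amount. Days are good independently, each with probability at least
$c\vartheta$. Chernoff's bound gives (\ref{eq:slack}).

In Scenario~II, let $t^*$ be as in the previous proof and put
$a=G_{t^*}$. Hoeffding's inequality gives $|a-q|\le1$ except with
probability $2e^{-cd}$. Condition on such a value of $a$, on $t^*$, and
on the set of days ranked above $t^*$. There are at least $cd$ upper
days and at least $cd$ lower days. Their $G_t$ are independent Gaussians
truncated to $(a,\infty)$ and $(-\infty,a)$, respectively.

Call an upper day good if $G_t\le a+\vartheta$ and $G_t'\le-2$. Call a
lower day good if $G_t\ge a-\vartheta$ and $G_t'\ge2$. Each of these
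days is good with probability at least $c\vartheta$. So there are at
least $cd\vartheta$ good days of each kind, except with probability
$2e^{-cd\vartheta}$. By (\ref{eq:regress}), $z_\cS$ is larger by at
least $2b$ on a good lower day than on a good upper day. Exchanging the
prices $1$ and $0$ along disjoint pairs of such days keeps the price
vector feasible and gains at least $2b$ per pair. This proves
(\ref{eq:slack}).

Taking $k=1$ and summing over the omitted consumer proves (b). For (a),
use $\binom nk\le(en/k)^k\le e^{2\sqrt{kn}}$. If $\chi$ is large enough,
the probability that $e(\cS)<c\,b\,d\vartheta$ for some proper nonempty
$\cS$ is at most
\begin{align*}
\sum_{k=1}^{n-1}4e^{-(c\chi-2)\sqrt{kn}}\le e^{-c_\gamma\chi\sqrt n}.
\end{align*}
Moreover,
\begin{align*}
b\vartheta=\frac{k\sqrt{n-k}}{n\omega}
\ge\frac{\min\{k,n-k\}}{2\sqrt n\,\omega}.
\end{align*}
Multiply by $\pi_\delta\sigma/d$ to return to cost units, and recall
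that $s=\sigma\sqrt n\,\omega$. Every such coalition then has slack at
least $c(\pi_\delta\sigma^2/s)\min\{k,n-k\}$. If $w_\cN=0$, then
$w_\cS\le\min\{k,n-k\}\max_i|w_i|$. This proves (a). \qed

\subsection{Proof of Theorem~\ref{th:tech}}

In this proof, constants may depend on $V_0$. Divide all endowments by
$\sigma$, and let $P_0$ be the finite set of linear functions defining
$V_0$. If $|P_0|=1$, the game is additive and there is nothing to prove.
Otherwise, each day almost surely has a unique maximizer $p_t^*\in P_0$
at the aggregate. Take as the forms $\ell$ all differences $p_t^*-p$
with $p\in P_0\setminus\{p_t^*\}$, acting on $(x(t),C)$. They satisfy
(\ref{eq:cone}). There are at most $d|P_0|$ of them, and each involves
at most $m_1+m_2$ coordinates.

For a coordinate $a$, let $\delta_a$ be the minimum of
$\ell\cdot z_\cN/|\ell(a)|$ over the forms with $\ell(a)\ne0$.
Coordinates that appear in no form can be ignored. Then (\ref{eq:box})
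holds with $\kappa_a=\delta_a/((m_1+m_2)\sqrt n)$.

Fix all other coordinates of the aggregate. If $\delta_a\le b$, then
$z_\cN(a)$ is within $b$ of the root of some daily form $p-p'$, with
$p,p'\in P_0$, that involves coordinate $a$. There are at most $|P_0|^2$
such roots for a load coordinate and at most $d|P_0|^2$ for a holding
coordinate. The conditional densities of these two kinds of coordinates
are at most $\sigma/s$ and $1/\sqrt n$, respectively. Thus
Lemma~\ref{lem:box} applies with $r_a\lesssim\sigma\sqrt n/s$ for the
$dm_1$ load coordinates and $r_a\lesssim d$ for the $m_2$ holding
coordinates. It gives
\begin{align*}
\E(I+D)\lesssim n\chi\big(1+\Delta^3\sqrt{\ln3d}\big)+\ln d+\Delta^2 .
\end{align*}
Apply Theorem~\ref{th:general} conditionally on the base values and
average. \qed

\end{document}
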